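# Differentially private federated feature screening under label shift: a best-client barrier and near-optimal rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated feature screening aims to find features that no single client has enough data to find. We study when this is possible under record-level $(\varepsilon,\delta)$-differential privacy without a trusted server. There are $p$ features and $N$ records, a fixed number of classes is allocated to the clients arbitrarily, and $\varepsilon\le1$, $\delta\le N^{-4}$.

When $\log p\gg\log^2N$, the federation is limited by its best client. Let $I_l$ be the sample size of client $l$ times the mutual information between a feature and the label at that client. If $\max_lI_l\le(1-\eta)\log p$, then for worst-case irrelevant features no private protocol, however interactive, asymptotically retains the feature more often than a random guess. For sufficiently sparse models and features with few levels, a one-shot protocol succeeds once $\max_lI_l\ge(1+\eta)\log p$.

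For arbitrary $p$, finite-precision features and public class counts, we express the minimax screening rate for the Mann–Whitney utility through a cut formula over the classes. This holds under a sparsity condition and up to logarithmic factors that do not involve $p$. Two rounds attain the rate. Label shift alone can raise the required sample size from about $\log p$ to about $\sqrt p$. It can also open the same gap between two-round and one-shot protocols, in the number of records needed from a rare class.

## 1. Introduction

Many high-dimensional classification studies are run by consortia of hospitals or other *clients*, which keep their records and exchange messages with a server. Such studies face three difficulties at once.

1. **Dimension.** The number of features $p$ can far exceed the total sample size $N$, so most features must be discarded before a classifier is fitted.
2. **Label shift.** Class proportions differ among clients, and a client may lack some classes altogether.
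3. **Privacy.** The messages must not reveal individual records, even to the server.

Feature screening handles the first difficulty by ranking features with a marginal utility (Fan and Lv, 2008; Cui et al., 2015; Mai and Zou, 2015). Its characteristic guarantee, sure screening, allows $\log p$ to grow like a power of $N$. Li et al. (2020) carried this guarantee to distributed data. Qin et al. (2025) took up the second difficulty with LR-FFS, which seeks the accuracy of pooled screening from a single upload of local Mann–Whitney statistics. These uploads have no formal privacy guarantee, and that paper leaves differential privacy open.

With a trusted curator, privately selecting one of $p$ features takes a sample size logarithmic in $p$. Polynomial lower bounds are known for local privacy (Ullman, 2018), shuffling (Cheu and Ullman, 2021) and noisy aggregation (Asi et al., 2026). They do not cover large clients that can run a selection algorithm themselves. Indeed, Kent et al. (2024) show that sparse estimation becomes feasible when each user has enough observations. Li et al. (2024) and Cai et al. (2024) obtain federated private estimation rates for unequal clients. Information-based lower bounds for two-party privacy go back to McGregor et al. (2010). To our knowledge, no earlier work gives a sharp threshold for private federated screening or determines how the allocation of classes affects it.

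This paper makes three contributions. First, we prove a *best-client barrier* in ultra-high dimension, the regime that screening is designed for. A trusted curator can use the pooled information about a feature, which is at least $\sum_lI_l$. A private federation can use only $\max_lI_l$ (Theorem 2). The bound holds for every choice of the feature's class distributions and every interactive protocol. Its constant is attained under sparsity and discretization conditions (Theorem 1).

Second, we treat every dimension and every table of class counts. We give three ways to compare two classes privately and show that, under a sparsity condition, combining them is minimax optimal up to logarithms (Theorems 3 and 4).

Third, the same theorems characterize one-shot protocols, the class to which LR-FFS belongs. A second round can be exponentially valuable under label shift. Under the same sparsity condition, further rounds gain at most logarithmic factors.

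Section 2 describes the model and procedures. Section 3 states the theorems, Section 4 works out examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Methodology

### 2.1 Background and notations

There are $m$ clients and $R\ge2$ classes. Client $l$ holds $n_{lr}\ge0$ records of class $r$. Write $n_l=\sum_rn_{lr}\ge1$, $N_r=\sum_ln_{lr}\ge1$ and $N=\sum_ln_l$. We condition on the labels $Y_i$ and treat the counts as public. Features take values in $[K]=\{1,\dots,K\}$, where $K$ may be very large. We use three settings.

**S1 (Label shift).** Records are independent. A record of class $r$ has the same law on $[K]^p$ at every client, with $j$th marginal $F_{jr}$. Features may be arbitrarily dependent.

**S2 (Sparsity).** The set $\mathcal A=\{j:F_{j1},\dots,F_{jR}\text{ are not all equal}\}$ of relevant features has at most $s$ elements, with $s$ known.

**S3 (Privacy).** A *protocol* begins with a public random seed and has any finite number of messages, which may be real vectors. The past determines which client speaks next. Its message may depend on the past, all its records and its private randomness. The output $\hat{\mathcal A}$ is a function of the transcript $T$, which consists of the seed and the messages. The protocol is *private* if
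$$P(T\in O\mid x)\le e^\varepsilon P(T\in O\mid x')+\delta$$
for all events $O$ and all data sets $x,x'$ that differ in the feature vector of one record. It is *one-shot* if no message depends on another client's message.

Relevance in S2 is marginal. In our lower-bound models it coincides with the conditional notion of Qin et al. (2025). Their utility, with the usual correction for ties, is
$$\omega_j=\max_r\left|P(X'<X)+\tfrac12P(X'=X)-\tfrac12\right|,$$
where $X\sim F_{jr}$ and $X'\sim\sum_{a\ne r}N_aF_{ja}/(N-N_r)$ are independent.

Throughout, $\Lambda=\log(NK/\delta)$, and $C,C_1$ denote constants depending only on $R$.

### 2.2 Local information and effective sample size

For class laws $F=(F_1,\dots,F_R)$ of one feature, define
$$I_l(F)=\sum_rn_{lr}\,\mathrm{KL}(F_r\,\|\,\bar F_l),\qquad \bar F_l=\sum_r\frac{n_{lr}}{n_l}F_r. \tag{1}$$
This is $n_l$ times the mutual information between feature and label under the class proportions of client $l$. Let $I_l^{(B)}(F)$ be the largest value of (1) after merging $[K]$ into at most $B$ intervals. It equals $I_l(F)$ when $B\ge K$.

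For general dimensions, put $\beta(k)=\min\{k,\varepsilon^2k^2/p\}$ and
$$U_r=\sum_l\beta(n_{lr}),\qquad V_r=\frac{\max_ln_{lr}}{\log(Np)},\qquad V_{ab}=\frac{\max_l\min(n_{la},n_{lb})}{\log(Np)}.$$
The quantity $U_r$ is the effective sample size for publishing all $p$ marginals of class $r$. Sums of this form appear in Li et al. (2024). The quantities $V_r$ and $V_{ab}$ measure what one client can estimate internally. Define
$$W^{\rm one}_{ab}=\max\{V_{ab},\ U_a\wedge U_b\},\qquad W^{\rm int}_{ab}=\max\{W^{\rm one}_{ab},\ U_a\wedge V_b,\ V_a\wedge U_b\}.$$
The effective sample sizes of the federation are
$$N_{\rm one}=\min_S\max_{a\in S,\,b\notin S}W^{\rm one}_{ab},\qquad N_{\rm int}=\min_S\max_{a\in S,\,b\notin S}W^{\rm int}_{ab}, \tag{2}$$
where $S$ ranges over nonempty proper subsets of the classes.

### 2.3 Private selection at one client

Put $\varepsilon'=\varepsilon/R$, $\delta'=\delta/(5R)$ and $\sigma_0=2\sqrt{\log(2/\delta')}/\varepsilon'$. Adding independent $N(0,\sigma_0^2\Delta_2^2)$ noise to the coordinates of a vector of Euclidean sensitivity $\Delta_2$ is $(\varepsilon',\delta')$-private (Dwork and Roth, 2014, Theorem A.1).

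Suppose a client has scores $D_1,\dots,D_p$, each changing by at most $\Delta$ when one record changes. Let $D_{(s+1)}$ be the $(s+1)$st largest score, or $-\infty$ if $s\ge p$. For a threshold $\tau$, set
$$v_j=\big(D_j-\max\{\tau,D_{(s+1)}\}\big)_+,\qquad \sigma=\sqrt{8s}\,\Delta\sigma_0,\qquad \vartheta=\sigma\sqrt{2\log(s/\delta')}.$$
The routine $\mathrm{Select}(\tau)$ returns $\{j:v_j>0,\ v_j+\xi_j>\vartheta\}$, where the $\xi_j$ are independent $N(0,\sigma^2)$. It follows the limited-domain idea of Durfee and Rogers (2019).

**Proposition 1.** *Suppose $s\le N$ and $\varepsilon\le1$. Then $\mathrm{Select}(\tau)$ is $(\varepsilon/R,\delta/R)$-private and returns only indices with $D_j>\tau$. If at most $s$ scores exceed $\tau$, then with probability at least $1-\delta$ it returns every $j$ with $D_j\ge\tau+C\Delta\sqrt s\,\Lambda/\varepsilon$.*

### 2.4 Federated feature screening

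**Algorithm 1 (ultra-high dimension).** Input: $B$ and $\eta>0$.

1. Client $l$ computes $D_{lj}$, the value of $I_l^{(B)}$ at its empirical class laws of feature $j$.
2. It uploads $\mathrm{Select}((1+\eta/3)\log p)$, using $\Delta=3(1+\log N)$.
3. The server returns the union.

**Algorithm 2 (any dimension).** Input: $n_*\in\{N_{\rm one},N_{\rm int}\}$ and the corresponding weights $W$. Put $\rho=C_1\Lambda^2/\sqrt{n_*}$, with $C_1$ sufficiently large.

1. For each class with $U_r\ge n_*$, its holders upload the class-$r$ counts of every feature in every dyadic interval of $[K]$, with Gaussian noise calibrated as in Section 2.3. The server averages the resulting distribution functions with weights $\beta(n_{lr})/U_r$ and publishes them.
2. Choose a spanning tree on the classes whose edges have $W_{ab}\ge n_*$. It exists by (2).
3. For each tree edge $ab$, let $D_j$ be the supremum distance between estimates of the two distribution functions of feature $j$. Use the first route that applies.
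   - If $U_a\wedge U_b\ge n_*$, the server uses the published estimates and keeps $\{j:D_j>2\rho\}$.
   - If $V_{ab}\ge n_*$, a client attaining $V_{ab}$ uses its own two samples and uploads $\mathrm{Select}(2\rho)$.
   - Otherwise $U_a\wedge V_b\ge n_*$, after possibly exchanging $a$ and $b$. In a second round, a client attaining $V_b$ compares its own sample with the published estimate for $a$ and uploads $\mathrm{Select}(2\rho)$.
4. The server returns the union.

The calls to Select in Algorithm 2 use $\Delta=1/(n_*\log(Np))$. When $n_*=N_{\rm one}$, the third route never occurs, so the algorithm is one-shot.

## 3. Theoretical Properties

Limits are taken as $N\to\infty$. Everything except $R$ and $\eta\in(0,1)$ may vary with $N$. We use the following conditions.

- **(C1)** $K,p\ge2$, $1\le s\le N$, $0<\varepsilon\le1$ and $0<\delta\le N^{-4}$.
- **(C2)** $\log p/\log^2N\to\infty$.
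- **(C3)** $B\Lambda+\sqrt s\,\Lambda^2/\varepsilon=o(\log p)$.

None restricts the class counts, and $\delta$ need not be small relative to $1/p$. Condition (C2) covers the usual screening regime $\log p=N^\varrho$. Condition (C3) implies (C2). In that regime, with $\varepsilon$ fixed and $\Lambda=O(\log N)$, it lets $B$ and $s$ grow as powers of $N$.

**Theorem 1 (Sure screening at the best-client threshold).** *Under (C1) and (C3), Algorithm 1 is private and one-shot. With probability tending to one, uniformly over models satisfying S1 and S2,*
$$\Big\{j:\max_lI_l^{(B)}(F_{j1},\dots,F_{jR})\ge(1+\eta)\log p\Big\}\subset\hat{\mathcal A}\subset\mathcal A.$$

**Theorem 2 (The best-client barrier).** *Suppose (C1) and (C2) hold. Let $F=(F_1,\dots,F_R)$ be any laws on $[K]$, not all equal, with*
$$\max_lI_l(F)\le(1-\eta)\log p.$$
*For every private protocol and every $d\le p$, there is a model with a single relevant feature, whose class laws are $F$, in which*
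$$P\big(\mathcal A\subset\hat{\mathcal A},\ |\hat{\mathcal A}|\le d\big)\le d/p+o(1). \tag{3}$$
*The features in this model are independent within each class. The $o(1)$ term is uniform over $F$, $d$ and the protocol.*

A random set of $d$ features succeeds with probability $d/p$. Below the threshold, therefore, a private protocol cannot safely discard even half of the features, although it may know $F$.

The two theorems match, including the constant, whenever (C3) holds with $B=K$. They also match whenever binning loses a vanishing fraction of the information.

Taking $m=1$ gives the threshold for a trusted curator. It is governed by $\sum_rN_r\mathrm{KL}(F_r\|\bar F)$, where $\bar F$ is the pooled mixture. This is at least $\sum_lI_l(F)$, because $\bar F_l$ minimizes $H\mapsto\sum_rn_{lr}\mathrm{KL}(F_r\|H)$.

In the next two theorems, $n_*=N_{\rm one}$ for one-shot protocols and $n_*=N_{\rm int}$ for unrestricted protocols.

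**Theorem 3 (Sure screening in any dimension).** *Suppose (C1) holds and $s\le\varepsilon^2n_*$. Algorithm 2 is private and uses at most two rounds. With probability tending to one, uniformly over models satisfying S1 and S2,*
$$\{j:\omega_j\ge C\Lambda^2/\sqrt{n_*}\}\subset\hat{\mathcal A}\subset\mathcal A.$$

**Theorem 4 (Lower bound in any dimension).** *Suppose (C1) holds and*
$$0<\omega\le\min\Big\{\frac1{16},\ \frac1{\sqrt{n_*}\log N}\Big\}.$$
*For every private protocol of the corresponding type and every $d\le p$, inequality (3) holds in some model with a single relevant feature $j$ and $\omega_j\ge\omega$. The features in this model are binary and independent within each class.*

Under the sparsity condition of Theorem 3, the minimax separation is thus $n_*^{-1/2}$ up to powers of $\Lambda$. The gap contains no factor $\log p$, which matters because $\log p$ may be a power of $N$.

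The lower bounds rest on the fact that irrelevant features have unknown laws. A weakly informed client sees the relevant feature as one more irrelevant feature with law $\bar F_l$. The clients could still notice that their laws $\bar F_l$ differ. We show that a protocol able to do so must reveal the laws of the irrelevant features themselves, and privacy limits how much it can reveal about $p$ of them.

**Remark 1.** The lower bounds also hold for continuous features. Adding independent uniform noise on $(0,1)$ to every entry preserves $I_l$ and $\omega_j$, and clients can add this noise themselves.

**Remark 2.** Suppose the parties also use private channels, and the output is announced to everyone. Suppose they can be split into two sides, each with a view that is $(\varepsilon,\delta)$-private for the other side's records. The messages crossing the split then form a private protocol between two merged clients, to which the interactive lower bounds apply. This does not cover computational security or secret correlated randomness supplied by a trusted party.

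## 4. Examples

The examples are analytical. The first three have two classes, $s=1$, fixed $\varepsilon$ and $K$, and $\delta=N^{-4}$.

**Example 1 (too many clients).** Consider a binary feature with success probabilities $1/2$ and $1/2+2\omega$, where $\omega\to0$. Its utility is $\omega$, and a Taylor expansion gives $I_l\sim8\omega^2n_{l1}n_{l2}/n_l$.

Let $\omega=N^{-\kappa}$ and $\log p=N^\varrho$, with $\kappa>0$ and $0<\varrho<1-2\kappa$. Pooled screening succeeds with a wide margin. Now split the data among $m$ equal, balanced clients. Private screening of this feature has a sharp transition at $m=2N^{1-2\kappa-\varrho}$, beyond which it is no better than guessing.

**Example 2 (the cost of label shift).** Two clients hold $n$ records each, and the signal is a small constant. If both clients are balanced, then $N_{\rm one}\ge n/(2\log(Np))$, so about $\log p$ records suffice. If the same records are sorted by class, then $N_{\rm int}=\beta(n)$, so every protocol needs about $\sqrt p$ records. Here and below, "about" omits powers of $\log N$.

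**Example 3 (the value of a second round).** A biobank holds $n_0$ controls and a clinic holds $n_1\le n_0$ cases. Then
$$N_{\rm one}=\beta(n_1),\qquad N_{\rm int}=\max\Big\{\beta(n_1),\ \beta(n_0)\wedge\frac{n_1}{\log(Np)}\Big\}.$$
Let the signal be a small constant, and let $n_0$ be at least about $\sqrt p$. A one-shot protocol needs about $\sqrt p$ cases. Two rounds need only about $\log p$.

**Example 4 (a real allocation).** The breast cancer training set of Qin et al. (2025) has $p=20{,}531$ features and 829 patients at 13 institutions. Its client sizes satisfy $\sum_ln_l^2=62{,}631$, so $\sum_rU_r\le3.1$ even at $\varepsilon=1$. Our constants are not calibrated for this sample size. Still, the calculation indicates that publishing noisy summaries of all features retains very little of the sample.

## 5. Conclusion and Discussions

In ultra-high dimension, differential privacy without a trusted party prevents clients from accumulating weak evidence about a feature. Improving on the best client in the worst case requires an additional assumption, such as a trusted aggregator, non-colluding parties or computational security. In lower dimensions collaboration can help, and formula (2) shows when and how.

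Several restrictions remain. The number of classes is fixed, and the upper bounds assume finite precision and marginal sparsity. The optimal dependence on $s$ when $s>\varepsilon^2n_*$ is not determined. Algorithm 2 uses public class counts, whereas Algorithm 1 does not and also protects the labels.

## Appendix A. Proofs for the procedures

We use three standard facts.

- Privacy parameters add under adaptive composition (Dwork and Roth, 2014).
- An empirical distribution function from $n$ independent observations has supremum error above $x$ with probability at most $2e^{-2nx^2}$ (Massart, 1990).
- An i.i.d. sample of size $n$ from a finitely supported law $H$ has empirical law $Q$ with probability at most $e^{-n\mathrm{KL}(Q\|H)}$ (Cover and Thomas, 2006, Chapter 11).

**Proof of Proposition 1.** For neighboring data sets, each $v_j$ changes by at most $2\Delta$. The union $\mathcal U$ of the two supports has at most $2s$ elements. Hence $v+\xi$ is $(\varepsilon',\delta')$-private.

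Fix the pair of data sets. On either one, the output equals $\{j\in\mathcal U:v_j+\xi_j>\vartheta\}$ except with probability at most $sP(\xi_1>\vartheta)\le\delta'$. This set is a function of $v+\xi$. The privacy inequality therefore holds with additive term $(2+e^{\varepsilon'})\delta'\le\delta/R$.

If at most $s$ scores exceed $\tau$, then $v_j=(D_j-\tau)_+$. All indices with $v_j\ge2\vartheta$ are returned except with probability $\delta'$. Finally, $2\vartheta\le C\Delta\sqrt s\,\Lambda/\varepsilon$. ∎

**Lemma 1.** *Suppose (C2) holds, and fix $0<x<y$. For any subset of the records of client $l$, let $z_i\sim F_{Y_i}$ be independent, and put*
$$L=\prod_i\frac{F_{Y_i}(z_i)}{\bar F_l(z_i)},\qquad \mu=\mathbb E\log L.$$
*Then $\mu\le I_l(F)$, with equality for the full set. For large $N$:*

- *if $\mu\le x\log p$, then $P(\log L\ge y\log p)\le N^{-5}$;*
- *if $\mu\ge y\log p$, then $P(\log L\le x\log p)\le N^{-5}$.*

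**Proof.** The first claim follows from (1). Each factor $f$ of $L$ lies in $[0,N]$. On this interval, for $|\lambda|<1$,
$$f^{1+\lambda}-1-(1+\lambda)(f-1)\le\lambda(1+\lambda)N^\lambda(f\log f-f+1).$$
Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives are ordered for either sign of $\lambda$. Integrating against $\bar F_l$ and using independence gives
$$\log\mathbb EL^\lambda\le\lambda(1+\lambda)N^\lambda\mu.$$
Choose $a>0$ with $e^{2a}<y/x$. Markov's inequality with $\lambda=\pm a/\log N$ bounds the two probabilities by $\exp(-c\log p/\log N)$, where $c=c(x,y)>0$. Now apply (C2). ∎

**Proof of Theorem 1.** Fix a binning, and let $c_{rb}$ be the client's count in class $r$ and bin $b$. The empirical value of (1) is
$$\hat I=\sum_{r,b}c_{rb}\log c_{rb}-\sum_bc_{\cdot b}\log c_{\cdot b}-\sum_rc_{r\cdot}\log c_{r\cdot}+n_l\log n_l.$$
Replacing one record, including its label, changes each sum by at most $1+\log N$. Maximizing over binnings preserves the sensitivity bound, so Proposition 1 gives privacy.

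For an irrelevant feature with binned law $H$, we have $\hat I\le\sum_rn_{lr}\mathrm{KL}(\hat F_r\|H)$. There are at most $K^B$ binnings and $(N+1)^{BR}$ count tables. With $\tau=(1+\eta/3)\log p$, condition (C3) gives
$$P(D_{lj}>\tau\text{ for some }l\text{ and }j\notin\mathcal A)\le NpK^B(N+1)^{BR}e^{-\tau}\to0.$$

Now let a feature have $I_l^{(B)}\ge(1+\eta)\log p$. Fix a maximizing binning and write $F$ for the binned laws. The statistic $\hat I$ is the maximum of
$$\sum_i\log\frac{q(Y_i\mid z_i)}{n_{lY_i}/n_l}$$
over conditional distributions $q$. Taking $q(r\mid z)=n_{lr}F_r(z)/(n_l\bar F_l(z))$ gives $\hat I\ge\log L$. By Lemma 1, $D_{lj}\ge(1+2\eta/3)\log p$ except with probability $N^{-5}$.

The margin required by Proposition 1 is at most $C\sqrt s\,\Lambda^2/\varepsilon=o(\log p)$. A union bound over at most $N$ relevant features and $N$ clients finishes the proof. ∎

**Proof of Theorem 3.** Each record enters at most one Gaussian release and $R-1$ calls to Select. In those calls, every local sample has at least $n_*\log(Np)$ records, which gives the stated sensitivity. Composition proves privacy.

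Suppose class $r$ is published. Then $U_r\ge n_*\ge1$, so $p\le N^2$. The dyadic counts have Euclidean sensitivity at most $C\sqrt{p\Lambda}$, and each value of a distribution function uses at most $C\Lambda$ counts. Its noise variance at client $l$ is thus at most $Cp\Lambda^3/(\varepsilon^2n_{lr}^2)$.

Including sampling error, the server's estimate at any point is unbiased and sub-Gaussian, with variance proxy at most
$$\sum_{l:n_{lr}>0}\frac{\beta(n_{lr})^2}{U_r^2}\Big(\frac1{n_{lr}}+\frac{Cp\Lambda^3}{\varepsilon^2n_{lr}^2}\Big)\le\frac{C\Lambda^3}{U_r}.$$
Since $\log(NpK)\le3\Lambda$, all published values have error at most $\rho$ with probability $1-o(1)$. The same holds for the local estimates used in Step 3, because each fails with probability at most $2(Np)^{-2}$.

On this event, irrelevant features have $D_j\le2\rho$ and are never returned. The margin in Proposition 1 is at most
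$$\frac{C\sqrt s\,\Lambda}{\varepsilon n_*\log(Np)}\le\rho.$$
Hence a feature is returned whenever its true distribution functions differ by at least $5\rho$ on some tree edge.

The Mann–Whitney effect in the definition of $\omega_j$ is an average of differences between distribution functions. Thus some two classes are at supremum distance at least $\omega_j$, and some tree edge has distance at least $\omega_j/(R-1)$. Every $j$ with $\omega_j\ge5R\rho$ is therefore returned. ∎

## Appendix B. Proofs of the lower bounds

Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The metric $h$ contracts under Markov kernels, and $h^2$ is subadditive over products. Also $\mathrm{TV}\le h$, $h^2\le2\,\mathrm{TV}$ and $h^2\le\chi^2$.

### B.1 Hiding one feature among many

We use the direct-sum embedding of information complexity (Bar-Yossef et al., 2004; Braverman et al., 2016). Fix a private protocol and a finitely supported prior $\nu$ on laws on $[K]$. Given $z\in[K]^N$, proceed as follows.

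1. Draw $J$ uniformly from $[p]$, and draw $G_j\sim\nu$ independently for $j\ne J$.
2. Put $z$ in column $J$ of the data. Fill each other column $j$ with independent draws from $G_j$.
3. Run the protocol and record $(J,(G_j)_{j\ne J},T)$.

We denote the law of this triple by $M$, with a subscript giving the laws of the independent entries of $z$. Under $M_H$ all entries have law $H$. Under $M_F$ the entries of class $r$ have law $F_r$.

**Lemma 2.** *Suppose the $F_r$ are not all equal, $\nu\{H\}\ge1-1/\log N$ and $h(M_H,M_F)\to0$. Then (3) holds in a model whose features are independent within each class and whose only relevant feature has laws $F$.*

**Proof.** If the law of column $J$ is also drawn from $\nu$, then $J$ is independent of $T$. The event $\{J\in\hat{\mathcal A},\,|\hat{\mathcal A}|\le d\}$ then has probability at most $d/p$. Its probability under $M_H$ is therefore at most $d/(p\,\nu\{H\})$, and under $M_F$ at most $d/p+o(1)$. Some value of $(J,(G_j)_{j\ne J})$ attains this bound, and it specifies the model. ∎

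Given the data, $T$ has a density of the form $\prod_la_l(t,x_l)$ with respect to a fixed measure. To see this, dominate each message's conditional law by its average over the speaker's finitely many possible inputs, and group the factors by speaker.

Given $J$ and the $G_j$, the clients' filler entries are independent. So $M$ has the same product form, with one factor for each client's input law. The next lemma uses only this form. Part (a) is a version of the inequality of Jayram (2009), as used by Braverman et al. (2016). Part (b) is due to Bar-Yossef et al. (2004). We include short proofs.

**Lemma 3.**

*(a) Let $u=(u_l)$ and $v=(v_l)$ be client input laws with $v_l\ll u_l$. Let $u^{(l)}$ be $u$ with $u_l$ replaced by $v_l$. Then*
$$h^2(M_u,M_v)\le8\sum_lh^2(M_u,M_{u^{(l)}}).$$

*(b) Split the clients into two groups, with input laws $u$ or $u'$ for the first and $v$ or $v'$ for the second. Then*
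$$h^2(M_{u,v},M_{u',v})\le2h^2(M_{u,v},M_{u',v'}).$$

**Proof.** (a) Take expectations under $M_u$. Put
$$\lambda_l=\frac{dM_{u^{(l)}}}{dM_u},\qquad \Sigma=\sum_l(\sqrt{\lambda_l}-1)^2,\qquad y_l=\frac{1+\lambda_l}2,\qquad Z=\prod_ly_l.$$
The sum in the statement is $\mathbb E\Sigma$. By the product form, $dM_v/dM_u=\prod_l\lambda_l$, and $Z$ is the likelihood ratio for the inputs $(u_l+v_l)/2$. Hence $\mathbb EZ=\mathbb Ey_l=1$.

Differentiation shows that $\log(1+x+x^2/2)\ge x-x^2/2$ for $x\ge-1$. With $x=\sqrt{\lambda_l}-1$, this reads $y_l-1-\log y_l\le x^2$. Also $(Z-2)_+\le2(Z-1-\log Z)$. Therefore
$$\mathbb E(Z-2)_+\le2\sum_l\mathbb E(y_l-1-\log y_l)\le2\,\mathbb E\Sigma.$$
Finally,
$$\prod_l\sqrt{\lambda_l}=Z\prod_l\Big(1-\frac{(\sqrt{\lambda_l}-1)^2}{1+\lambda_l}\Big)\ge(Z\wedge2)(1-\Sigma)\ge Z-(Z-2)_+-2\Sigma.$$
Thus $h^2(M_u,M_v)=2-2\,\mathbb E\prod_l\sqrt{\lambda_l}\le8\,\mathbb E\Sigma$.

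(b) Write the four densities as $ab,a'b,ab',a'b'$. Integrating $\sqrt{aa'}\,(b+b')\ge2\sqrt{aa'bb'}$ gives
$$h^2(M_{u,v},M_{u',v})+h^2(M_{u,v'},M_{u',v'})\le2h^2(M_{u,v},M_{u',v'}).\qquad∎$$

Privacy enters only through the next lemma. Its use of orthogonality across features is familiar from private selection and fingerprinting bounds (Ullman, 2018; Bun et al., 2014). The important point is that $\delta$ is not multiplied by the likelihood ratio, which will be almost as large as $p$.

**Lemma 4.** *There are functions $g_i(H,z_{-i})\in[0,3\varepsilon^2]$ with the following properties, where $\mathbb E_H$ averages over i.i.d. entries from $H$.*

*(a) For every record $i$,*
$$\sum_H\nu\{H\}\,\mathbb E_Hg_i\le3\varepsilon^2/p.$$

*(b) Let $\nu\{H\}>0$. Starting from $M_H$, change the law of each entry $i$ in a set $\mathcal B$ to $Q_i$, where $|Q_i-H|\le\gamma_iH$ pointwise. The resulting law $M'$ satisfies*
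$$h(M_H,M')\le\sum_{i\in\mathcal B}\gamma_i\big(2\,\mathbb E_H[L_ig_i]+8\delta\big)^{1/2},\qquad L_i=\prod_{i'\in\mathcal B,\ i'<i}\frac{Q_{i'}(z_{i'})}{H(z_{i'})}.$$

**Proof.** Fix laws $G_1,\dots,G_p$ and all data rows except row $i$. Let that row be $X\sim\bigotimes_jG_j$. Let $\Pi_x$ be the transcript law when $X=x$, and put $\bar\Pi=\mathbb E\,\Pi_X$. For $x$ in the support of $X$, write $f(t,x)=d\Pi_x/d\bar\Pi$.

Let $f^\circ$ be $f$ clipped to $[e^{-\varepsilon},e^\varepsilon]$, and put $b(t)=\mathbb E|f(t,X)-f^\circ(t,X)|$. The privacy inequality holds in both directions between $\Pi_x$ and $\bar\Pi$, so $\int b\,d\bar\Pi\le2\delta$. Moreover, $b(t)\le\mathbb Ef(t,X)+1=2$. Hence $\int b^2\,d\bar\Pi\le4\delta$.

Define
$$w_j=\int\operatorname{Var}\big(\mathbb E[f^\circ(t,X)\mid X_j]\big)\,\bar\Pi(dt).$$
Centered functions of different coordinates are orthogonal. Bessel's inequality therefore gives
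$$\sum_jw_j\le(e^\varepsilon-1)^2\le3\varepsilon^2. \tag{4}$$

Now replace the law of $X_j$ by $(1+\psi)G_j$, where $|\psi|\le\gamma$. The density of the transcript with respect to $\bar\Pi$ becomes $1+\mathbb E[f(t,X)\psi(X_j)]$. Since $\mathbb E\psi(X_j)=0$, the Cauchy–Schwarz inequality gives
$$\big|\mathbb E[f(t,X)\psi(X_j)]\big|\le\gamma\operatorname{Var}\big(\mathbb E[f^\circ(t,X)\mid X_j]\big)^{1/2}+\gamma b(t).$$
The two transcript laws therefore satisfy
$$h^2\le\chi^2\le\gamma^2(2w_j+8\delta). \tag{5}$$

In the embedding, let $g_i(H,z_{-i})$ be the expectation of $w_J$ when $G_J=H$ and the other entries of column $J$ are $z_{-i}$. If $H\sim\nu$ and these entries are i.i.d. from $H$, then $J$ is independent of the laws $(G_j)$ and of the other rows. So (4) proves (a).

For (b), change the entries one at a time. At step $i$, apply (5) conditionally on $J$, the laws $(G_j)$ and the other rows. These have the same distribution before and after the step, and $z_{-i}$ has density $L_i$ relative to the i.i.d. law. The step thus has squared distance at most $\gamma_i^2(2\,\mathbb E_H[L_ig_i]+8\delta)$. The triangle inequality completes the proof. ∎

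### B.2 Proof of Theorem 2

Put $H^*=R^{-1}\sum_rF_r$ and $k_*=\lceil5N\log N\rceil$. For $0\le k\le k_*$, let
$$t_k=(1-1/N)^k,\qquad H_{l,k}=t_kH^*+(1-t_k)\bar F_l.$$
Let $\nu$ put mass $1-1/\log N$ on $H^*$ and spread the rest evenly over the list of all $H_{l,k}$ and all $\bar F_l$. For large $N$, each law $H$ in this list has mass at least $N^{-3}$. By Lemma 4(a),
$$\mathbb E_Hg_i\le3N^3/p. \tag{6}$$

*Step 1: the transcript hardly depends on the law of an irrelevant feature.* Since $\bar F_l\le RH^*$,
$$|H_{l,k+1}-H_{l,k}|\le(R/N)H_{l,k}.$$
Apply Lemma 4(b) to all $N$ entries, with $\gamma_i=R/N$ and $L_i\le e^R$. By (6), (C1) and (C2),
$$h(M_{H_{l,k}},M_{H_{l,k+1}})\le CN^{-2}.$$
Also $t_{k_*}\le N^{-5}$, so the $N$-fold products of $H_{l,k_*}$ and $\bar F_l$ are within $N^{-4}$ in total variation. Summing along the path gives
$$h(M_{H^*},M_{\bar F_l})\le C\log N/N. \tag{7}$$

*Step 2: one client can switch from its mixture to the true class laws.* Let $M'_l$ be the law in which client $l$ has the class laws $F$ and all other entries have law $\bar F_l$. In Lemma 4(b) with $H=\bar F_l$, we may take $\gamma_i=n_l/n_{lY_i}$. Then $\sum_i\gamma_i\le Rn_l$.

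Split the expectation according to whether $L_i\le p^{1-\eta/2}$. By (6), Lemma 1 and the assumption on $I_l(F)$,
$$\mathbb E_H[L_ig_i]\le3N^3p^{-\eta/2}+3N^{-5}\le N^{-4}$$
for large $N$. Hence
$$h(M_{\bar F_l},M'_l)\le C/N. \tag{8}$$

*Step 3: combining the clients.* Let $M''_l$ be the law in which client $l$ has the class laws $F$ and all other entries have law $H^*$. Apply Lemma 3(b) with client $l$ as the first group. By (7) and (8),
$$h(M_{H^*},M''_l)\le\sqrt2\,h(M_{H^*},M'_l)\le C\log N/N.$$
These bounds now share a reference law, and $F_r\ll H^*$. Lemma 3(a) gives
$$h^2(M_{H^*},M_F)\le Cm\log^2N/N^2\to0.$$
Lemma 2 finishes the proof. ∎

### B.3 Proof of Theorem 4

Put $q=\log N$ and $\theta=8\omega$, so that $\theta\le1/2$ and $n_*\theta^2\le64/q^2$. Let $H_t$ put mass $(1-t)/2$ on $1$ and $(1+t)/2$ on $2$. For $t,t'\in[0,\theta]$,
$$|H_{t'}-H_t|\le2|t'-t|H_t.$$

For a nonempty proper set $S$ of classes, let $F^S$ assign $H_\theta$ to the classes in $S$ and $H_0$ to the others. The Mann–Whitney effect between these two laws is $\theta/4$. Choosing $r$ on a side with at most half the records shows that $F^S$ has utility at least $\theta/8=\omega$.

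Let $\nu$ put mass $1-1/q$ on $H_0$ and $1/(2q)$ on $H_\theta$. Put a further $1/(2qN)$ on each $H_{t_k}$, where $t_k=k\theta/N$ and $0\le k<N$. Write $M_t=M_{H_t}$ and $\kappa_i(t)=\mathbb E_{H_t}g_i$. By Lemma 4(a),
$$\max\Big\{\kappa_i(0),\ \kappa_i(\theta),\ \frac1N\sum_{k<N}\kappa_i(t_k)\Big\}\le\frac{6q\varepsilon^2}p. \tag{9}$$
By Lemma 2, it suffices to find $S$ with $h(M_0,M_{F^S})\to0$. We first prove two estimates.

*Changing a few entries at each client.* Start from $M_t$ with $t\in\{0,\theta\}$. Let client $l$ change $c_l\le Rn_*\log(Np)$ entries to the law $H_{\theta-t}$. We claim that the resulting law $M'$ satisfies
$$h^2(M_t,M')\le Cq\theta^2\Big(\sum_l\beta(c_l)+N^{-2}\Big). \tag{10}$$

First let only client $l$ change. Each factor of $L_i$ is $1+\psi\le e^\psi$, with $\psi$ centered and $|\psi|\le2\theta$. Hoeffding's lemma gives
$$\|L_i\|_q\le\exp(2qc_l\theta^2)\le Cp^{C/q}.$$
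By Hölder's inequality and (9),
$$\mathbb E_{H_t}[L_ig_i]\le\|L_i\|_q\,(3\varepsilon^2)^{1/q}\kappa_i(t)^{1-1/q}\le Cq\varepsilon^2p^{-1+C/q}\le Cq\big(\varepsilon^2/p+N^{-4}\big).$$
For the last step, $p^{C/q}$ is bounded when $p\le N^5$. Otherwise $p^{-1+C/q}\le p^{-4/5}\le N^{-4}$ for large $N$.

Lemma 4(b) now bounds the squared distance for this client by $Cq\theta^2c_l^2(\varepsilon^2/p+N^{-4})$. Data processing also bounds it by $4c_l\theta^2$. Taking the smaller bound and applying Lemma 3(a) proves (10).

*Changing all entries.* We claim that
$$h^2(M_0,M_\theta)\le Cq\theta^2\Big(\sum_l\beta(n_l)+N^{-2}\Big), \tag{11}$$
where clients that never send a message may be omitted from the sum.

Starting from $M_{t_k}$, let client $l$ change all its entries to $H_{t_{k+1}}$, where $t_N=\theta$. Here $\gamma_i=2\theta/N$ and $L_i\le e$. By Lemma 4(b), the Cauchy–Schwarz inequality and data processing, the squared distance is at most
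$$\frac{C\theta^2}{N^2}\min\Big\{n_l,\ n_l\sum_{i\text{ at }l}\big(\kappa_i(t_k)+\delta\big)\Big\}.$$
It is zero for a silent client. Sum over clients using Lemma 3(a), and then use
$$h^2(M_0,M_\theta)\le N\sum_{k<N}h^2(M_{t_k},M_{t_{k+1}}).$$
Concavity of the minimum and (9) give (11).

Both (10) and (11) tend to zero when the sum of the $\beta$ terms is at most $Cn_*$. Write $M\approx M'$ for $h(M,M')\to0$. We will also use $\beta(ak)\le a^2\beta(k)$ for $a\ge1$.

Let $S$ attain the relevant minimum in (2), and put $n_{lS}=\sum_{r\in S}n_{lr}$. Call client $l$ *type 0* if $n_{lS}\le n_l/2$, and *type 1* otherwise. Its minority count is $c_l=\min(n_{lS},n_l-n_{lS})$. Since $V_{ab}\le n_*$ across the cut,
$$c_l\le Rn_*\log(Np).$$
Write $M_{u,v}$ when the type 0 clients have inputs $u$ and the type 1 clients have inputs $v$. Here $u,v\in\{0,\theta,F\}$ and $F=F^S$.

*Case 1: unrestricted protocols, with $U_a>n_*$ for some $a$.* Choose $b$ on the other side of the cut. Since $W^{\rm int}_{ab}\le n_*$, both $U_b\le n_*$ and $V_b\le n_*$. Applying (10) to the records of class $b$ gives $M_0\approx M_{F^{\{b\}}}$, as required.

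*Case 2: unrestricted protocols, with $U_r\le n_*$ for all $r$.* Then $\sum_l\beta(c_l)\le\sum_l\beta(n_l)\le R^3n_*$. Two applications of (10) and one of (11) give
$$M_{F,0}\approx M_{0,0}\approx M_{\theta,\theta}\approx M_{\theta,F}.$$
Lemma 3(b), with the type 1 clients as the first group, yields
$$h(M_{F,0},M_{F,F})\le\sqrt2\,h(M_{F,0},M_{\theta,F})\to0.$$
Hence $M_{0,0}\approx M_{F,F}$.

*Case 3: one-shot protocols.* Now $U_a\wedge U_b\le n_*$ for every pair across the cut. After replacing $S$ by its complement if necessary, we may assume $U_a\le n_*$ for all $a\in S$. Then $\sum_l\beta(c_l)\le Cn_*$, so (10) gives $M_{0,0}\approx M_{F,0}$.

Delete the messages of the type 0 clients. Because the protocol is one-shot, what remains is again a private protocol. Denote its embedded laws by $\tilde M$. Each remaining speaker has $n_l\le2n_{lS}$, so the sum of $\beta(n_l)$ over the speakers is at most $Cn_*$. By (11) and (10),
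$$\tilde M_0\approx\tilde M_\theta\approx\tilde M_F.$$
Given the seed, $J$ and the $G_j$, the deleted messages are independent of the remaining ones. Restore them with type 0 inputs $F$. This applies the same Markov kernel to $\tilde M_0$ and $\tilde M_F$, so $M_{F,0}\approx M_{F,F}$. Again $M_{0,0}\approx M_{F,F}$. ∎
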